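# A second critical line for stochastic gradient descent in wide two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "perfect learning" region of the phase diagram of Veiga, Stephan, Loureiro, Krzakala and Zdeborová, one-pass stochastic gradient descent (SGD) fits the function computed by a noisy teacher. We ask whether it also finds the teacher's weights. For wide erf networks, the limiting ODEs have a conserved quantity which prevents this. Finite width and label noise break the conservation law in opposite directions, on a polynomially longer time scale. We prove that on this scale SGD follows an explicit scalar ODE. For widths $1\ll p\ll d$, the perfect learning region then splits along a second critical line, where the learning rate $\gamma$ is of order one. If $\gamma\to0$, the student weights converge to the teacher weights. If $\gamma\to\infty$, they diverge although the risk vanishes. On the line they settle at an explicit distance from the teacher, which is finite exactly when $\gamma\Delta<2$, where $\Delta$ is the noise variance.

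## 1 Introduction

In the teacher-student model, one-pass SGD in high dimension reduces to deterministic equations for a few overlaps [2, 3]. Veiga et al. [1] extended this description to a width $p$ and a learning rate $\gamma$ that scale with the input dimension $d$:
$$
p\asymp d^{\kappa},\qquad \gamma=\gamma_0\,d^{-\delta}. \tag{1}
$$
Their regimes depend only on $\kappa+\delta$. When $\kappa+\delta>0$, the noise disappears from the limiting equations, and the population risk can be made arbitrarily small with order $d^{1+\kappa+\delta}$ samples. This is their *perfect learning* region.

The task posed in [1] is to estimate the teacher weights, but the diagram records only the risk. For a wide student these are different goals, since errors in individual neurons can average out. Where in the perfect learning region do the weights converge to those of the teacher?

We answer this for the erf activation used in the examples of [1]. Our **main contributions** are the following.

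**C1** We show that the limiting ODEs of a wide network conserve one quantity per neuron. This quantity keeps the weights away from the teacher.

**C2** We prove a deterministic limit for SGD, with a convergence rate, on the time scale where the conservation law fails. This scale is longer than that of [1] by the factor $p/(1+\gamma)$, a power of $d$. We also obtain the exact leading term of the risk.

**C3** We deduce a phase diagram for the weights. For $0<\kappa<1$ it covers the whole perfect learning region.

| Regime | Parameters | Sample scale | Student weights |
|---|---|---|---|
| Recovery | $\delta>0$ | $d^{1+2\kappa+\delta}$ | converge to the teacher |
| Critical line | $\delta=0,\ \gamma\Delta<2$ | $d^{1+2\kappa}$ | settle at a positive distance |
| Critical line | $\delta=0,\ \gamma\Delta\ge2$ | $d^{1+2\kappa}$ | diverge |
| Runaway | $-\kappa<\delta<0$ | $d^{1+2\kappa+2\delta}$ | diverge |

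The risk tends to zero in every row. The results hold from a standard Gaussian initialization for a one-unit teacher. For an orthonormal teacher with any number of units, they hold from a balanced initialization with an arbitrarily small positive overlap. For a general teacher with linearly independent weights, they hold from a warm start.

**Relation to previous work –** The reduced ODEs for wide networks in high dimension are due to Arnaboldi et al. [4]; see also [5, 6]. The approximation bounds in [1, 4] grow exponentially with time, so they reach at most logarithmic times. Glasgow, Wu and Bruna [7] reach polynomial times for certain single-index models, by showing that a finite network stays near its infinite-width limit. Ren et al. [8] prove recovery of teacher neurons from a small initialization with a small step size. We study the times at which finite width and SGD noise both have an effect of order one, and we compute that effect. Teachers of extensive width, learned with a vanishing learning rate and a norm constraint, are studied in [9].

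At fixed width, redundant neurons are known to merge slowly [10, 11]. In fixed dimension, noise drives a slow motion along a manifold of minimizers [12, 13, 14]. That theory does not cover our problem, because our slow manifold consists of minimizers only at infinite width, and the finite-width force along it competes with the noise. Studying training through broken conservation laws is an idea we take from [15].

The proof adapts two further ideas: the perturbed test function method [16], and the control of mean-field fluctuations by differentiation with respect to the initial data [17].

## 2 Setting

Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$. We write $a_j=w_j/\sqrt d$ and $a_r^*=w_r^*/\sqrt d$ for the rescaled weights. The teacher and the student are
$$
f(x)=\frac1k\sum_{r=1}^k\sigma(a_r^*\cdot x),\qquad \hat f(x)=\frac1p\sum_{j=1}^p\sigma(a_j\cdot x).
$$
The number $k$ and the Gram matrix $P$ of the $a_r^*$ are fixed. We assume that $P$ is positive definite and put $\rho_r=P_{rr}$.

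Samples are independent, with $x\sim\mathcal N(0,\mathrm{Id})$ and $y=f(x)+\sqrt\Delta\,\zeta$, where $\Delta>0$. The noise $\zeta$ is independent of $x$ and has mean zero, variance one and finite moments of all orders. With $e=f-\hat f$, the population risk is $\mathcal R=\frac12\mathbb E[e(x)^2]$.

**One-pass gradient descent –** Each step uses a fresh sample. With $\lambda_j=a_j\cdot x$ and $\mathcal E=y-\hat f(x)$, the update of [1] is
$$
a_j^{\nu+1}=a_j^\nu+h\,\mathcal E\,\sigma'(\lambda_j)\,x,\qquad h=\frac\eta d,\qquad \eta=\frac\gamma p. \tag{2}
$$
The time variable of the perfect learning region is $t=\nu h$. We call it the *fast* time.

We identify the span of the teacher weights with $\mathbb R^k$. Write $a_j=m_j+b_j$, with $m_j\in\mathbb R^k$ and $b_j\perp\mathbb R^k$, and set
$$
G_{jl}=b_j\cdot b_l,\qquad s_j=G_{jj},\qquad q_j=|a_j|^2.
$$
Recovery of the teacher requires $s_j\to0$.

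We assume that $k$ divides $p$, so that the student can copy the teacher exactly. Split the neurons into $k$ groups of equal size, and let $r(j)$ be the group of neuron $j$. The initialization is
$$
a_j^0=m^0_{r(j)}+\sqrt{s^0/d}\;g_j,\qquad g_j\sim\mathcal N(0,\mathrm{Id})\ \text{independent}, \tag{3}
$$
with fixed $m_r^0\in\mathbb R^k$ and $s^0>0$. The standard Gaussian initialization is $m_r^0=0$, $s^0=1$.

**The fast ODEs –** The activation satisfies two identities, where $\xi\sim\mathcal N(0,1)$:
$$
\sigma''(z)=-z\sigma'(z),\qquad \mathbb E_\xi\,\sigma(z+\sqrt s\,\xi)=\sigma\Big(\frac z{\sqrt{1+s}}\Big). \tag{4}
$$
By the second, a large group with common parameters $(m_r,s_r)$ and mutually orthogonal $b_j$ acts as one neuron with weight $u_r=m_r/\sqrt{1+s_r}$. Put
$$
e_0(x)=f(x)-\frac1k\sum_r\sigma(u_r\cdot x),\qquad \mathcal R_0(u)=\tfrac12\mathbb E[e_0^2].
$$
The equations of [4] become
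$$
\frac{dm_r}{dt}=\frac{\mathbb E[e_0\,\sigma'(u_r\cdot x)\,x]}{\sqrt{1+s_r}},\qquad
\frac{ds_r}{dt}=2s_r\mathsf D_r,\qquad
\mathsf D_r=\frac{\mathbb E[e_0\,\sigma''(u_r\cdot x)]}{1+s_r}. \tag{5}
$$
Our question concerns runs in which these equations learn the teacher function.

**Assumption PL.** The solution of (5) started from $(m_r^0,s^0)_{r\le k}$ satisfies $u_r(t)\to a_r^*$ for every $r$.

Proposition 3.4 verifies this assumption in the cases listed in the introduction.

## 3 Main results

**Proposition 3.1 (Conservation law).** *Along any solution of (5), each quantity*
$$
\mathcal I_r=|m_r|^2+s_r+\log s_r
$$
*is constant.*

*Proof.* By (4), $\frac d{dt}|m_r|^2=-2(1+s_r)\mathsf D_r$. By (5), $\frac d{dt}(s_r+\log s_r)=2(1+s_r)\mathsf D_r$. ∎

The states with $u_r=a_r^*$ form a curve $m_r=\sqrt{1+s_r}\,a_r^*$, and the teacher is its endpoint $s_r=0$. On this curve $\mathcal I_r=\iota_{\rho_r}(s_r)$, where
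$$
q_\rho(s)=\rho+(1+\rho)s,\qquad \iota_\rho(s)=q_\rho(s)+\log s.
$$
The function $\iota_\rho$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The fast dynamics therefore ends at the point $S_r(0)>0$ given by
$$
\iota_{\rho_r}(S_r(0))=|m_r^0|^2+s^0+\log s^0. \tag{6}
$$

For SGD the conservation is only approximate. Let $K_{jl}=\mathbb E[\sigma'(\lambda_j)\sigma'(\lambda_l)]$. When the risk is small, the leading drift of $q_j+\log s_j$ is
$$
\underbrace{-\frac2{p\,s_j}\sum_lK_{jl}G_{jl}}_{\text{finite width}}\;+\;\underbrace{\eta\Delta K_{jj}\Big(1+\frac1{s_j}\Big)}_{\text{noise}}.
$$
These terms turn out to be of order $1/p$ and $\gamma/p$. We accordingly define the *slow* time
$$
\tau=\varepsilon t,\qquad \varepsilon=\frac1p+\eta=\frac{1+\gamma}p.
$$
On the curve, the diagonal and off-diagonal values of $K$ within a group are
$$
K_1(s)=\frac{2}{\pi\sqrt{1+2q_\rho(s)}},\qquad K_0(s)=\frac2{\pi(1+s)\sqrt{1+2\rho}}.
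$$
Let $S_r(\tau)$ solve the following equation, with $\rho=\rho_r$ and initial condition (6):
$$
\Big(1+\rho+\frac1S\Big)\frac{dS}{d\tau}=\Psi_\rho(S):=\frac{\gamma\Delta}{1+\gamma}\Big(K_1+\frac{K_1-K_0}S\Big)-\frac{2\,(K_1-K_0)}{1+\gamma}. \tag{7}
$$
The function $\Psi_\rho$ is bounded uniformly in $\gamma$. On bounded time intervals, $S_r$ thus stays in a compact subset of $(0,\infty)$ that does not depend on $\gamma$. Finally, let
$$
V_\rho(s)=\frac2\pi\Big(\arcsin\frac{q_\rho(s)}{1+q_\rho(s)}-\arcsin\frac\rho{1+\rho}\Big)-sK_0(s).
$$

**Theorem 3.2 (Deterministic limit on the slow time scale).** *Assume PL and*
$$
0<\min(\kappa,\kappa+\delta)<1. \tag{8}
$$
*Let $\omega=\sqrt\varepsilon+(\varepsilon d)^{-1/2}$, which decays as a power of $d$. Fix $T,\alpha,\beta>0$. For large $d$, the following holds with probability at least $1-d^{-\beta}$. At every step with $(\log d)^2\le t\le T/\varepsilon$, for all $j\ne l$ and $r=r(j)$,*
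$$
\big|m_j-\sqrt{1+S_r(\tau)}\,a_r^*\big|+|s_j-S_r(\tau)|+|G_{jl}|\le d^\alpha\omega, \tag{9}
$$
*and*
$$
\bigg|\,\mathcal R-\frac1{pk}\sum_{r=1}^k\Big(\frac{\gamma\Delta}4K_0(S_r(\tau))+\frac12V_{\rho_r}(S_r(\tau))\Big)\bigg|\le d^\alpha\omega\,\varepsilon. \tag{10}
$$
*Moreover, $\min_js_j\ge c(T)>0$ for all $0\le t\le T/\varepsilon$.*

The proof is in Appendices A–D. The difficulty is to show that the neurons of a group keep nearly equal overlaps for a polynomially long time, although no restoring force of order one acts on their differences. We prove that the derivative of the whole run with respect to its initialization has operator norm $d^{o(1)}$. Gaussian concentration and exchangeability then force the overlap matrix to stay nearly invariant under permutations within groups. What remains is a finite-dimensional problem with two time scales.

By (9), the estimation error of a neuron in group $r$ is
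$$
|a_j-a_r^*|^2=\rho_r\big(\sqrt{1+S_r}-1\big)^2+S_r+o(1).
$$
The phase diagram therefore follows from the long-time behaviour of (7). Define
$$
\Theta_\rho(s)=2\bigg[\frac1s+\Big(1-\frac{\sqrt{1+c_\rho s}}{1+s}\Big)^{-1}\bigg]^{-1},\qquad c_\rho=\frac{2+2\rho}{1+2\rho}. \tag{11}
$$

**Corollary 3.3 (Phase diagram).** *Under the assumptions of Theorem 3.2, let first $d\to\infty$ and then $\tau\to\infty$. Write $\rho=\rho_r$.*

1. *If $\delta>0$, then $S_r(\tau)\sim\pi(1+2\rho)^{3/2}/(4\rho\tau)$.*
2. *If $\delta=0$ and $\gamma\Delta<2$, then $S_r(\tau)$ converges to the unique solution $s_\infty>0$ of $\Theta_\rho(s_\infty)=\gamma\Delta$.*
3. *If $\delta=0$ and $\gamma\Delta=2$, then $S_r(\tau)\asymp\tau^{1/2}$.*
4. *If $\delta=0$ and $\gamma\Delta>2$, or if $\delta<0$, then $S_r(\tau)\asymp\tau^{2/3}$.*

*Proof.* We have $K_0/K_1=\sqrt{1+c_\rho s}/(1+s)$. Since $c_\rho<2$, this ratio decreases strictly from $1$ to $0$. Hence $\Theta_\rho$ increases strictly from $0$ to $2$. The factorization
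$$
\Psi_\rho(s)=\Big(K_1+\frac{K_1-K_0}s\Big)\frac{\gamma\Delta-\Theta_\rho(s)}{1+\gamma}
$$
gives the limit of $S_r$ in each case, including $\gamma\to0$ and $\gamma\to\infty$.

For the rate in case 1, use $K_1-K_0\sim\frac2\pi\rho(1+2\rho)^{-3/2}s$ as $s\to0$. As $s\to\infty$, we have $\Psi_\rho\asymp s^{-1}$ in case 3 and $\Psi_\rho\asymp s^{-1/2}$ in case 4. ∎

**Recovery ($\delta>0$) –** The finite-width term dominates and removes the orthogonal components. Reaching a small fixed estimation error takes order $d^{1+2\kappa+\delta}$ samples, and by (6) this order is necessary. Learning the weights thus costs a factor $p$ more data than learning the function.

**Critical line ($\delta=0$) –** This is the case of a learning rate held fixed as the network grows. The two terms balance, and
$$
s_\infty\sim\frac{1+3\rho}{2\rho}\,\gamma\Delta\quad(\gamma\Delta\to0),\qquad
s_\infty\sim\frac{4c_\rho}{(2-\gamma\Delta)^2}\quad(\gamma\Delta\uparrow2).
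$$
The threshold $\gamma\Delta=2$ depends neither on the teacher nor on $\kappa$. Increasing the width lowers the risk, but leaves the estimation error unchanged.

**Runaway ($\delta<0$) –** The noise dominates, however small $\Delta>0$ is. The norms diverge, and the squared cosine between a neuron and its teacher unit tends to $\rho/(1+\rho)$. By (8), this conclusion also covers widths $\kappa\ge1$, provided $0<\kappa+\delta<1$.

**Initialization and convergence –** The following is proved in Appendix E.

**Proposition 3.4.** *For every $s^0>0$, Assumption PL holds in each of these cases:*

1. *$k=1$ and $m_1^0=\mu a_1^*$ with $\mu\in[0,1]$;*
2. *$k$ is arbitrary, $P=\rho\,\mathrm{Id}$, and $m_r^0=\mu a_r^*$ with $\mu\in(0,1]$;*
3. *$k$ and $P$ are arbitrary, and each $m_r^0/\sqrt{1+s^0}$ is close enough to $a_r^*$.*

## 4 Discussion and special cases

### 4.1 One teacher unit, random start

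Take $k=\rho=1$ and the standard Gaussian initialization. Equation (6) reads $Se^{2S}=1$, so $S(0)\approx0.426$. When the function has been learned, every neuron has cosine about $0.877$ with the teacher. On the critical line, (11) then gives the following final states.

| $\gamma\Delta$ | 0.049 | 0.190 | 0.382 | 1.043 | 1.681 | $\ge2$ |
|---|---|---|---|---|---|---|
| $s_\infty$ | 0.1 | 0.426 | 1 | 6 | 60 | $\infty$ |
| cosine | 0.957 | 0.877 | 0.816 | 0.734 | 0.710 | 0.707 |

For $\gamma\Delta$ above about $0.19$, further data make the alignment worse.

### 4.2 The asymptotic risk

At $S=0$, formula (10) gives a risk proportional to $\gamma\Delta/p$, the law discussed in [1, 3]. On the critical line, the slow motion changes this law. In particular, for every $\gamma\Delta\ge2$ and a teacher with all $\rho_r=1$,
$$
\lim_{\tau\to\infty}\lim_{d\to\infty}p\,\mathcal R=\frac13-\frac1{\pi\sqrt3}.
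$$
This value depends on neither the noise level nor the learning rate.

### 4.3 Scope

Our statements concern the iterates of SGD. By (9), the teacher can still be computed from the trained network by averaging each group and rescaling. The identities (4) are specific to erf, and we make no claim for other activations. For $k\ge2$, we do not treat specialization from an uninformed start.

Condition (8) excludes the corner $\kappa\ge1$, $\kappa+\delta\ge1$. There the fluctuations $G_{jl}^2\asymp1/d$ are no longer negligible against $\varepsilon$. We expect the critical line to continue along $\kappa+\delta=1$, but we have not proved this.

## 5 Conclusion

The risk of a wide erf network is governed by the ratio $\gamma/p$, whereas for $p\ll d$ the fate of its weights is governed by $\gamma$ itself. Two runs with the same limiting learning curve can therefore end very differently: one at the teacher, the other at infinity. The distinction comes from terms that vanish in the usual ODE limit, and equation (7) describes their accumulated effect.

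# Appendix

## A Expectations over the local fields

**Conventions.** We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>d^\alpha Y)\le d^{-\beta}$ for all $\alpha,\beta>0$ and large $d$. Such bounds are uniform in the indices and survive polynomially many union bounds. "With overwhelming probability" means with probability at least $1-d^{-\beta}$ for every $\beta$ and large $d$.

We consider steps $\nu\le n=\lfloor T/(\varepsilon h)\rfloor$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. For an adapted process, $X^+$ is its value at the next step and $\mathcal LX=h^{-1}\mathbb E[X^+-X\mid\text{past}]$ is its drift. We often use
$$
\max(1/p,\ \eta,\ 1/d)\le\varepsilon,\qquad h\le\varepsilon/d.
$$

Let $\theta_j=(m_j,s_j)$. An index $r$ on $m,s,q,\theta$ or $b$ now denotes the average over group $r$. The quantities $u_r,e_0,\mathcal R_0,\mathsf D_r$ are evaluated at these averages, and $\mathsf D=\operatorname{diag}(\mathsf D_r)$. Let $B$ be the matrix with columns $b_r$, and define
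$$
\Gamma=B^\top B,\qquad z_{jr}=b_j\cdot b_r,\qquad
\mathsf K_{rr'}=\frac{\mathbb E[\sigma'(u_r\cdot x)\sigma'(u_{r'}\cdot x)]}{\sqrt{(1+s_r)(1+s_{r'})}}.
$$
Let $\mathsf K^*$ be $\mathsf K$ with $u$ replaced by $a^*$.

**Nondegeneracy.** Suppose $\sum_r\sigma'(a_r^*\cdot x)\ell_r(x)=0$ on $\mathbb R^k$, with $\ell_r$ affine. Use the $a_r^*\cdot x$ as coordinates, fix the $r$-th, and send the others to infinity along arbitrary rays. This gives $\ell_r=0$. Hence $\mathsf K^*$ and the Hessian of $\mathcal R_0$ at $a^*$ are positive definite. Also, (5) implies
$$
\frac{du_r}{dt}=-k\Big(\frac{\mathrm{Id}}{1+s_r}+\frac{s_r\,u_ru_r^\top}{(1+s_r)^2}\Big)\nabla_{u_r}\mathcal R_0. \tag{A.1}
$$

**Drifts.** We have $\mathcal La_j=\mathbb E[e\,\sigma'(\lambda_j)x]$, which has norm $O(\sqrt{\mathcal R})$. Put $D_j=\mathbb E[e\,\sigma''(\lambda_j)]$. Gaussian integration by parts and (4) give
$$
\begin{aligned}
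\mathcal Lb_j&=D_jb_j-\frac1p\sum_lK_{jl}b_l,\\
\mathcal LG_{jl}&=b_l\cdot\mathcal Lb_j+b_j\cdot\mathcal Lb_l+\eta\Delta K_{jl}+O\big(\eta(\mathcal R+d^{-1/2})\big),\\
\mathcal Lq_j&=-2D_j+\eta\Delta K_{jj}+O\big(\eta(\mathcal R+d^{-1/2})\big).
\end{aligned} \tag{A.2}
$$
The errors come from $\mathbb E_\zeta\mathcal E^2=\Delta+e^2$ and $\mathbb E\big||x|^2/d-1\big|=O(d^{-1/2})$.

**Regular steps.** Let $\mathfrak S$ be the group of permutations of the neurons that preserve each group. A bar denotes the average of an array over $\mathfrak S$. Fix constants $L_1,L_2,L_3,c_0>0$, to be chosen in Appendix D, and put $\varepsilon_t=\varepsilon+e^{-c_0t}$. Define
$$
\mathcal A=\max\bigg\{\frac{\max_j|m_j-m_{r(j)}|}{\sqrt\varepsilon},\ \frac{\|G-\bar G\|_{\max}}{\sqrt\varepsilon},\ \frac{\|G-\bar G\|}{p\varepsilon},\ \frac{\|z-\bar z\|_{\max}}\varepsilon\bigg\},
$$
$$
\mathcal B=\max\bigg\{\frac{\max_r(|m_r|+s_r+1/s_r)}{L_1},\ \frac{\operatorname{tr}\Gamma}{L_2\varepsilon},\ \frac{|u-a^*|}{L_3\varepsilon_t}\bigg\}.
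$$
A step is *regular* if $\mathcal A,\mathcal B\le2$. Let $\mathcal W_\nu$ be the maximum of $\mathcal A$ and $\mathcal B$ over steps $0,\dots,\nu$. Smooth functions of the $\theta_r$ that appear in drift computations are cut off outside a neighbourhood of their regular range, so that their derivatives are bounded.

The entries of $\Gamma$ are the block averages of $G$, and $\bar z_{jr}=\Gamma_{r(j)r}$. At a regular step, the off-diagonal entries of $\bar G$ are therefore $O(\varepsilon)$, and
$$
|\theta_j-\theta_{r(j)}|^2+\frac1p\sum_lG_{jl}^2+|z_{jr}|+\frac{\|G\|}p+|B|^2=O(\varepsilon). \tag{A.3}
$$
By Cauchy–Schwarz, any scalars or vectors $y_l$ then satisfy
$$
\Big\|\frac1p\sum_ly_lb_l^\top\Big\|\le C\sqrt\varepsilon\,\Big(\frac1p\sum_l|y_l|^2\Big)^{1/2}. \tag{A.4}
$$
At a regular step, (2) also gives the following increment sizes, in every conditional $L^\ell$ norm:
$$
|m_j^+-m_j|,\ |G_{jl}^+-G_{jl}|=O(h),\qquad |\Gamma^+-\Gamma|=O(h\sqrt\varepsilon),\qquad \max_j|a_j^+-a_j|=O(h\sqrt d). \tag{A.5}
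$$

Each expectation $\varphi_{ii'}=\mathbb E[\sigma^{(i)}(\lambda_j)\sigma^{(i')}(\lambda_l)]$ is a smooth function of $(\theta_j,\theta_l,G_{jl})$. Indeed, its derivatives in the covariance entries are expectations of higher derivatives of $\sigma$, which are bounded. In particular, $\partial\varphi_{00}/\partial G_{jl}=\varphi_{11}=K_{jl}$. By (4), evaluating at $(\theta_j,\theta_r,0)$ amounts to replacing neuron $l$ by the function $\sigma(u_r\cdot x)$.

**Lemma A.1.** *The following hold at a regular step, with constants that do not depend on $L_3$.*

*(a) For every smooth $\varphi$ and every $j$,*
$$
\frac1p\sum_l\varphi(\theta_j,\theta_l,G_{jl})=\frac1k\sum_r\varphi(\theta_j,\theta_r,0)+O(\varepsilon).
$$

*(b) The drift $\mathcal L\theta_r$ equals the right-hand side of (5) up to $O(\varepsilon)$. Moreover, $\mathcal R=\mathcal R_0+O(\varepsilon)$ and $D_j=\mathsf D_{r(j)}+O(|\theta_j-\theta_{r(j)}|+\varepsilon)$.*

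*(c) $\mathcal LB=B(\mathsf D-\mathsf K/k)+O(\varepsilon)$.*

*Proof.* (a) Expand around $(\theta_j,\theta_{r(l)},0)$. The terms linear in $\theta_l-\theta_{r(l)}$ sum to zero. Those linear in $G_{jl}$ sum to a bounded combination of the $z_{jr}$. This combination and the quadratic remainder are $O(\varepsilon)$ by (A.3).

(b) Apply (a) to $\mathcal Lm_j$, $\mathcal Ls_j$, $D_j$ and the terms of $\mathcal R$. Then expand in $\theta_j-\theta_{r(j)}$. The linear term vanishes upon averaging over a group.

(c) Average the first line of (A.2) over a group. The differences $D_j-\mathsf D_{r(j)}$, and $K_{jl}-\mathsf K_{r(j)r(l)}$ for fixed $j$, have mean square $O(\varepsilon)$. Apply (A.4). ∎

## B Stability with respect to the initialization

Let $A^\nu\in\mathbb R^{p\times d}$ have rows $a_j^\nu$. Let $J_\nu=\partial A^\nu/\partial A^0$, with the samples held fixed. This is an operator on $\mathbb R^{p\times d}$, which carries the Frobenius norm.

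**Lemma B.1.** *Let $\Lambda=\max_{\nu\le n}\|J_\nu\|\,\mathbf 1\{\mathcal W_\nu\le2\}$. Then $(\mathbb E\Lambda^\ell)^{1/\ell}=O(d^\alpha)$ for all $\ell\ge1$ and $\alpha>0$.*

*Proof.* In Steps 1–3 we work at a regular step and condition on the past.

*Step 1: the mean Jacobian.* We have $J^+=(\mathrm{Id}+hH)J$, where $H$ is the symmetric operator
$$
(HV)_j=\Big[\mathcal E\sigma''(\lambda_j)\,V_j\cdot x-\sigma'(\lambda_j)\frac1p\sum_l\sigma'(\lambda_l)\,V_l\cdot x\Big]x.
$$
Thus $\mathbb EH=U-N$. Here $N$ is positive semidefinite with $\|N\|=O(1)$, and $U$ is block diagonal with blocks $U_j=\mathbb E[e\,\sigma''(\lambda_j)xx^\top]$. Two integrations by parts give
$$
\mathbb E[\sigma''(\lambda_j)\sigma(\lambda_l)xx^\top]=\varphi_{20}\,\mathrm{Id}+\varphi_{40}\,a_ja_j^\top+\varphi_{31}(a_ja_l^\top+a_la_j^\top)+\varphi_{22}\,a_la_l^\top.
$$
Substitute $a_l=m_l+b_l$, average over $l$, and sort the terms by the number of explicit factors $b_l$.

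- *No factor.* Apply Lemma A.1(a) to the coefficients. Together with the teacher's contribution, these terms contribute $\mathbb E[e_0\sigma''(\lambda_j)xx^\top]+O(\varepsilon)$ to $U_j$. This has norm $O(\varepsilon_t)$.
- *Two factors.* These terms have norm $O(\|G\|/p)=O(\varepsilon)$.
- *One factor.* These terms are $\frac1p\sum_l(\varphi_{31}a_j+\varphi_{22}m_l)b_l^\top$ and its transpose. By (A.3) and (A.4), at a cost $O(\varepsilon)$ we may replace $m_l$ by $m_{r(l)}$ and evaluate the coefficients at $(\theta_{r(j)},\theta_{r(l)},0)$.

Consequently,
$$
U_j=-\frac1k\big(F_jB^\top+BF_j^\top\big)+O(\varepsilon_t). \tag{B.1}
$$
The $r$-th column of $F_j$ is $\varphi_{31}a_j+\varphi_{22}m_r$, with coefficients that are smooth functions of the group averages.

*Step 2: a corrector.* The main term of (B.1) has size $\sqrt\varepsilon$, which is too large to integrate over a time $1/\varepsilon$. It is, however, nearly a drift. Let $\Xi$ be the symmetric block-diagonal operator with blocks
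$$
\Xi_j=-F_j(\mathsf K^*)^{-1}B^\top-B(\mathsf K^*)^{-1}F_j^\top.
$$
Then $\|\Xi\|=O(\sqrt\varepsilon)$. By (A.5), $\|\Xi^+-\Xi\|=O(h\sqrt d)$ in every $L^\ell$. Lemma A.1 gives
$$
\mathcal LB=-B\mathsf K^*/k+O(\varepsilon_t),\qquad \mathcal L\theta_r=O(\varepsilon_t),\qquad \mathcal La_j=O(\sqrt\varepsilon+\varepsilon_t).
$$
In the product rule for $\mathcal L\Xi_j$, the last two drifts are multiplied by $B=O(\sqrt\varepsilon)$. Terms with two or more increments contribute $O(hd)=O(\eta)$. Comparing with (B.1),
$$
\mathcal L\Xi+U=O(\varepsilon_t). \tag{B.2}
$$

*Step 3: the corrected Jacobian.* Put $\tilde J=(\mathrm{Id}+\Xi)J$. Then $\tilde J^+=(\mathrm{Id}+Y)\tilde J$, with
$$
Y=\big[(\Xi^+-\Xi)+h(\mathrm{Id}+\Xi)H+h(\Xi^+-\Xi)H\big](\mathrm{Id}+\Xi)^{-1}.
$$
We have $|HV|\le C(1+|\zeta|)\,|Vx|\,|x|$. So, in every $L^\ell$, $\|hH\|=O(\eta)$, and $|hHV|=O(h\sqrt d)$ for each fixed $V$ with $|V|=1$. It follows that
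$$
\|Y\|=O(\eta),\qquad |YV|+|Y^\top V|=O(h\sqrt d)\qquad\text{in every }L^\ell. \tag{B.3}
$$
By Cauchy–Schwarz, the mean of the third term in $Y$ has norm $O(h^2d)=O(h\eta)$. Using (B.2) and $\|\Xi U\|=O(\varepsilon_t)$, we obtain
$$
\mathbb EY=-hN-h(\Xi N-N\Xi)+O(h\varepsilon_t).
$$
The commutator is antisymmetric and $N\succeq0$. Hence $Z=Y+Y^\top+Y^\top Y$ satisfies $\mathbb EZ\preceq Ch\varepsilon_t\,\mathrm{Id}$. For an integer $\ell\ge1$,
$$
(\mathrm{Id}+Z)^\ell\preceq\mathrm{Id}+\ell Z+\ell^2(1+\|Z\|)^\ell Z^2.
$$
By (B.3) and Hölder's inequality, the mean of the last term has norm $O(h\eta)$. Therefore
$$
\mathbb E(\mathrm{Id}+Z)^\ell\preceq(1+C_\ell h\varepsilon_t)\,\mathrm{Id}. \tag{B.4}
$$

*Step 4: moments.* The Lieb–Thirring inequality [18] states that $\operatorname{tr}(X^{1/2}MX^{1/2})^\ell\le\operatorname{tr}(X^\ell M^\ell)$ for positive semidefinite $X,M$ and $\ell\ge1$. Take $X=\tilde J\tilde J^\top$ and $M=\mathrm{Id}+Z=(\mathrm{Id}+Y)^\top(\mathrm{Id}+Y)$. By (B.4), at a regular step
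$$
\mathbb E[\operatorname{tr}(X^+)^\ell\mid\text{past}]\le(1+C_\ell h\varepsilon_t)\operatorname{tr}X^\ell.
$$
Since $\sum_{\nu\le n}h\varepsilon_{\nu h}=O(1)$, we get $\mathbb E[\operatorname{tr}X_\nu^\ell\,\mathbf 1\{\mathcal W_\nu\le2\}]\le C_\ell'\,pd$. At regular steps $\|J\|\le2\|\tilde J\|$, so $\mathbb E\Lambda^{2\ell}\le C_\ell''\,npd$. The product $npd$ is polynomial in $d$, and $\ell$ is arbitrary. ∎

## C Persistence of the permutation symmetry

**Lemma C.1.** *Uniformly in $\nu\le n$, we have $\mathcal A_\nu\,\mathbf 1\{\mathcal W_\nu\le3/2\}\prec(\varepsilon d)^{-1/2}$.*

*Proof.* We use the Maurey–Pisier inequality [19]. If $F$ is a Lipschitz map into a finite-dimensional normed space, $g,g'$ are independent standard Gaussian vectors and $\ell\ge1$, then
$$
\mathbb E\|F(g)-\mathbb EF(g)\|^\ell\le(\pi/2)^\ell\,\mathbb E\|DF(g)[g']\|^\ell. \tag{C.1}
$$

Let $\Phi$ be one of the four normalized arrays in the definition of $\mathcal A$, equipped with the norm used there. Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty]$. Fix the samples, and regard
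$$
F=\chi(\mathcal W_\nu)\,\Phi(A^\nu)
$$
as a function of the Gaussian matrix $g$ in (3). It is locally Lipschitz with compact support, hence Lipschitz.

SGD commutes with permutations of the neurons, and both $\mathcal W_\nu$ and the law of $g$ are $\mathfrak S$-invariant. Thus $\mathbb E_gF$ is $\mathfrak S$-invariant. Its average over $\mathfrak S$ is zero by the definition of $\Phi$. Hence $\mathbb E_gF=0$.

The derivative of $F$ vanishes where $\mathcal W_\nu>2$. Almost everywhere else,
$$
\|DF[g']\|\le C\max_{\nu'\le\nu}\max_{\Phi'}\big\|D\Phi'(A^{\nu'})[V^{\nu'}]\big\|,\qquad V^{\nu'}=\sqrt{s^0/d}\;J_{\nu'}g',
$$
where $\Phi'$ ranges over the normalized arrays and scalars defining $\mathcal A$ and $\mathcal B$. Given $g$ and the samples, $V^{\nu'}$ is a centred Gaussian with covariance at most $(s^0\Lambda^2/d)\,\mathrm{Id}$.

At a regular step, the gradients of $m_j$ and $G_{jl}$ with respect to $A$ have norm $O(1)$. Those of $z_{jr}$, $\Gamma$ and $\theta_r$ have norm $O(\sqrt\varepsilon)$, because $|b_r|=O(\sqrt\varepsilon)$ and $p^{-1/2}\le\sqrt\varepsilon$. Apart from the operator-norm term, every normalized entry therefore has a Gaussian derivative with standard deviation $O(\Lambda/\sqrt{\varepsilon d})$.

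For the operator-norm term, take unit vectors $v,v'\in\mathbb R^p$. The gradient of $v^\top Gv'$ has norm at most $2\|G\|^{1/2}=O(\sqrt{p\varepsilon})$, and the same bound holds for $\bar G$. Taking the maximum over $1/4$-nets of the sphere, of size at most $9^p$, costs a factor $O(\sqrt p)$. After division by $p\varepsilon$, the result is again $O(\Lambda/\sqrt{\varepsilon d})$ in every conditional $L^\ell$.

The remaining maxima range over polynomially many indices, and cost at most $d^\alpha$ for any $\alpha>0$. Apply (C.1), average over the samples, and use Lemma B.1. Every $L^\ell$ norm of $\|F\|$ is then $O(d^\alpha/\sqrt{\varepsilon d})$ for every $\alpha>0$. Markov's inequality concludes the proof. ∎

## D Deterministic limit on the slow time scale

**Lemma D.1.** *Let $X$ be a real adapted process. Suppose that before a stopping time $\nu_*\le n$ its increments are $O(hv)$ in every conditional $L^\ell$, for a deterministic $v$. Then the following hold for $\nu\le\nu_*$.*

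*(a) $X_\nu=X_0+h\sum_{\nu'<\nu}\mathcal LX_{\nu'}+O_\prec(v/\sqrt d)$.*

*(b) Suppose also that $X\ge0$ and that, before $\nu_*$,*
$$
\mathcal LX\le(-c+Ce^{-c't})X+Fe^{-c't}+F'
$$
*with deterministic $c,c'>0$ and $C,F,F'\ge0$. Then*
$$
X_\nu\le C''(X_0+F)e^{-c''t}+C''F'+O_\prec(v\sqrt h),
$$
*where $c'',C''>0$ depend only on $c,c',C$.*

*Proof.* By Burkholder's inequality, the stopped martingale in (a) is $O(hv\sqrt n)=O(v/\sqrt d)$ in every $L^\ell$. For (b), iterate the one-step inequality. The resulting weights are deterministic, positive and at most $C''e^{-c(\nu-\nu')h}$. For each fixed $\nu$, the weighted sum of stopped martingale increments is $O(v\sqrt h)$ in every $L^\ell$. ∎

**Proof of Theorem 3.2.** Let $u_{\max}=1+\sup_{t,r}|u_r(t)|$ along the solution of (5). Let $\mathcal J$ be a compact interval that contains $\iota_{\rho_r}(S_r(\tau))\pm1$ for all $r$, all $\tau\le T$ and all $\gamma$. Choose $L_1$ so that
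$$
\frac{|m|}{\sqrt{1+s}}\le u_{\max}\ \text{ and }\ |m|^2+s+\log s\in\mathcal J\quad\Longrightarrow\quad |m|+s+\frac1s\le\frac{L_1}2. \tag{D.1}
$$
We will then choose $c_0$, $L_2$ and $L_3$, in this order. Let $\nu_*$ be the first step with $\mathcal W_\nu>1$, or $n$ if there is none.

At initialization, standard Gaussian estimates give
$$
|m_j-m^0_{r(j)}|+\|G-s^0\mathrm{Id}\|_{\max}\prec d^{-1/2},\qquad \|G-s^0\mathrm{Id}\|\prec\sqrt{p/d}+p/d,
$$
$$
z_{jr}-\frac{ks^0}p\mathbf 1\{r=r(j)\}\prec(pd)^{-1/2}.
$$
So $\mathcal W_0\le1$ with overwhelming probability, if $L_2$ and $L_3$ are large. By (A.5), one step changes $\mathcal A$ and $\mathcal B$ by $O_\prec(h/\varepsilon)$. Hence $\mathcal W_{\nu_*}\le3/2$ with overwhelming probability. Lemma C.1 now gives, for $\nu\le\nu_*$ and $j\neq l$,
$$
\mathcal A\prec(\varepsilon d)^{-1/2},\qquad |\theta_j-\theta_{r(j)}|\prec d^{-1/2},\qquad G_{jl}\prec d^{-1/2}+\varepsilon. \tag{D.2}
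$$
All estimates in Steps 1–3 are for $\nu\le\nu_*$.

*Step 1: the function stays learned.* Fix a ball around $a^*$, of radius at most one, on which $\mathcal R_0\asymp|u-a^*|^2$ and $|\nabla\mathcal R_0|\asymp|u-a^*|$. Let $X=(\mathcal R_0+\varepsilon^2)^{1/2}$. As a function of the $\theta_r$, it has a bounded gradient and a Hessian of size $O(1/\varepsilon)$. While $u$ is in the ball, Lemma A.1(b) and (A.1) give
$$
\mathcal LX\le-c(L_1)X+C(L_1,L_2)\,\varepsilon.
$$
The second-order term, of size $O(h/\varepsilon)$, has been absorbed in the last term.

On any fixed interval $[0,t_0]$, the $\theta_r$ follow (5) up to $O_\prec(\varepsilon+d^{-1/2})$, by Lemmas A.1(b) and D.1(a) and Grönwall's lemma. By PL, we can choose $t_0=t_0(L_1)$ so that $u$ is as close to $a^*$ at time $t_0$ as we need. Apply Lemma D.1(b) from $t_0$ until $u$ leaves the ball, with $v=1$. Since $\sqrt h\le\varepsilon(\varepsilon d)^{-1/2}$, with overwhelming probability $u$ does not leave the ball, and
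$$
|u-a^*|\le C(L_1)e^{-c_0t}+C(L_1,L_2)\,\varepsilon. \tag{D.3}
$$
This defines $c_0=c_0(L_1)$.

*Step 2: the group means equilibrate.* By (A.2) and Lemma A.1,
$$
\mathcal L\Gamma=(\mathsf D-\mathsf K/k)\Gamma+\Gamma(\mathsf D-\mathsf K/k)+\eta\Delta\mathsf K+O(\eta\mathcal R_0)+O(\varepsilon^{3/2}).
$$
The constant in $O(\eta\mathcal R_0)$ does not depend on the $L_i$. Put $\Gamma'=\Gamma-\frac12k\eta\Delta\,\mathrm{Id}$. The terms containing $\mathsf K$ add up to $-(\mathsf K\Gamma'+\Gamma'\mathsf K)/k$. Moreover, $\mathsf K^*\succeq c(L_1)\mathrm{Id}$ and $\|\mathsf K-\mathsf K^*\|+\|\mathsf D\|\le C(L_1)|u-a^*|$.

Now let $X=(|\Gamma'|^2+\varepsilon^3)^{1/2}$. By (D.3),
$$
\mathcal LX\le(-c_1+C_1e^{-c_0t})X+C_1\varepsilon e^{-c_0t}+O(\varepsilon^{3/2}),
$$
where $c_1,C_1$ depend only on $L_1$. Here the second-order term is $O(h\varepsilon/\varepsilon^{3/2})=O(\varepsilon^{3/2})$, by (A.5). Lemma D.1(b) with $v=\sqrt\varepsilon$ gives, for some $0<c_2\le c_0$,
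$$
\Big|\Gamma-\frac{k\eta\Delta}2\mathrm{Id}\Big|\le C(L_1)\,\varepsilon e^{-c_2t}+O_\prec(\varepsilon^{3/2}). \tag{D.4}
$$
We can therefore choose $L_2$, depending on $L_1$, so that $\operatorname{tr}\Gamma\le L_2\varepsilon/2$ with overwhelming probability. We then choose $L_3$ so that (D.3) gives $|u-a^*|\le L_3\varepsilon_t/2$.

*Step 3: drift of the conserved quantity.* Let $I_r=q_r+\log s_r$, and write $\langle\cdot\rangle_r$ for the average over $j$ in group $r$. By (A.2) and (A.5),
$$
\mathcal LI_r=\frac2{s_r}\big\langle(s_j-s_r)D_j\big\rangle_r-\frac2{s_r}\Big\langle\frac1p\sum_lK_{jl}G_{jl}\Big\rangle_r+\eta\Delta\langle K_{jj}\rangle_r\Big(1+\frac1{s_r}\Big)+O\big(\eta(\mathcal R+d^{-1/2})\big).
$$
In the first average we may replace $D_j$ by $D_j-\mathsf D_r$. By (D.2) and Lemma A.1(b), this average is $O_\prec(1/d+\varepsilon^2)$, hence $O_\prec(\varepsilon\omega)$.

In the second average, replace $K_{jl}$ by $\mathsf K_{r(j)r(l)}$ for $l\ne j$. By (D.2), this also costs $O_\prec(1/d+\varepsilon^2)$. Thus
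$$
\Big\langle\frac1p\sum_lK_{jl}G_{jl}\Big\rangle_r=\frac{s_r}p\big(\langle K_{jj}\rangle_r-\mathsf K_{rr}\big)+\frac1k(\mathsf K\Gamma)_{rr}+O_\prec(\varepsilon\omega).
$$
By (D.4), $\frac2k(\mathsf K\Gamma)_{rr}=\eta\Delta\mathsf K_{rr}+O_\prec(\varepsilon\omega+\varepsilon e^{-c_2t})$. By (D.2) and (D.3), $\langle K_{jj}\rangle_r=K_1(s_r)$ and $\mathsf K_{rr}=K_0(s_r)$, both up to $O_\prec(\varepsilon_t+d^{-1/2})$. Collecting terms,
$$
\mathcal LI_r=\varepsilon\,\Psi_{\rho_r}(s_r)+O_\prec\big(\varepsilon\omega+\varepsilon e^{-c_2t}\big). \tag{D.5}
$$

We also have $q_r=|m_r|^2+s_r+O(\varepsilon)$, so that $s_r=\iota_{\rho_r}^{-1}(I_r)+O(\varepsilon_t)$. Equation (7) says precisely that $\frac d{d\tau}\iota_\rho(S)=\Psi_\rho(S)$. Sum (D.5), use Lemma D.1(a), and apply Grönwall's lemma in the variable $\tau\le T$. This gives
$$
I_r=\iota_{\rho_r}(S_r(\tau))+O_\prec(\omega). \tag{D.6}
$$

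*Step 4: conclusion.* By Step 1 and (D.6), the hypotheses of (D.1) hold for $\nu\le\nu_*$. Together with (D.2) and the choices of $L_2,L_3$, this shows that $\mathcal W_{\nu_*}\le1$ with overwhelming probability. Hence $\nu_*=n$, and $\min_js_j\ge1/(2L_1)$ throughout.

For $t\ge(\log d)^2$ the exponential terms are negligible, and (9) follows from (D.2), (D.3) and (D.6).

For the risk, expand the terms with $j\ne l$ around $(\theta_{r(j)},\theta_{r(l)},0)$, and the teacher-student and diagonal terms around $\theta_{r(j)}$. The terms linear in $\theta_j-\theta_{r(j)}$ sum to zero. The remainders are $O_\prec(1/d+\varepsilon^2)$ by (D.2). A centred Gaussian $\lambda$ of variance $q$ satisfies $\mathbb E\sigma(\lambda)^2=\frac2\pi\arcsin\frac q{1+q}$. Using this, $\partial\varphi_{00}/\partial G_{jl}=\varphi_{11}$ and $u-a^*=O(\varepsilon)$, we find
$$
\mathcal R=\mathcal R_0+\frac1{2k^2}\operatorname{tr}(\mathsf K\Gamma)+\frac1{2pk}\sum_rV_{\rho_r}(s_r)+O_\prec(\varepsilon\omega).
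$$
Here $\mathcal R_0=O(\varepsilon^2)$. Inserting (D.4) and (9) gives (10). ∎

## E Initial conditions and symmetric teacher

**Proof of Proposition 3.4.** By Proposition 3.1, $s_r$ stays in a compact subset of $(0,\infty)$ as long as $u_r$ is bounded. By (A.1), $\mathcal R_0$ is nonincreasing, and every limit point of a bounded trajectory is critical. Case 3 follows, because $a^*$ is a nondegenerate minimum.

In cases 1 and 2, the solution is invariant under simultaneous permutations of the groups and the teacher units. We may therefore write
$$
v_r:=\frac{u_r}{\sqrt{1+|u_r|^2}}=\frac1{\sqrt{1+\rho}}\Big(Ya_r^*+\frac{X-Y}k\sum_{r'}a_{r'}^*\Big).
$$
The teacher is $X=Y=1$. Initially $X=Y\in[0,1)$, and this value is positive if $k\ge2$. For $k=1$ the variable $Y$ plays no role.

We have $\mathbb E[\sigma(u\cdot x)\sigma(u'\cdot x)]=\frac2\pi\arcsin(v\cdot v')$. With $c=\rho/(k(1+\rho))$, the inner product of the networks $(X,Y)$ and $(X',Y')$ is therefore
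$$
\frac2{\pi k}\Big[\arcsin\big(c(XX'+(k-1)YY')\big)+(k-1)\arcsin\big(c(XX'-YY')\big)\Big].
$$
Expanding the arcsine gives
$$
2\mathcal R_0=\sum_{i+j\ \mathrm{odd}}c_{ij}\,(X^iY^j-1)^2, \tag{E.1}
$$
where $c_{ij}$ is a positive multiple of $(k-1)^j+(k-1)(-1)^j$. In particular, $c_{ij}\ge0$, $c_{i1}=0$ and $c_{10}>0$. If $k\ge2$, then also $c_{12}>0$.

The matrix in (A.1) is a combination of $\mathrm{Id}$ and $u_ru_r^\top$, and the map $u\mapsto v$ is radial. Hence
$$
\dot X=-\beta_1\,\partial_X\mathcal R_0+wX,\qquad \dot Y=-\beta_2\,\partial_Y\mathcal R_0+wY,
$$
with continuous coefficients, where $\beta_1,\beta_2>0$ and $w$ vanishes at critical points. By (E.1), $\partial_Y\mathcal R_0=O(Y)$, and $\partial_X\mathcal R_0<0$ when $X=0$ and $Y\ge0$. So $X>0$ for all $t>0$, and $Y>0$ as well if $k\ge2$.

Next we show that the trajectory is bounded. Let $Q_1=|v_r|^2$, and let $Q_2=v_r\cdot v_{r'}$ for $r\ne r'$. The derivative of $|u_r|^2$ is a negative multiple of
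$$
\frac{Q_1}{\sqrt{1-Q_1^2}}+(k-1)\frac{Q_2}{\sqrt{1-Q_2^2}}+O(1).
$$
For $k\ge3$ we have $Q_2\ge-1/2$. For $k=2$, $Q_2\to-1$ would force the output of the network to zero in $L^2$. This is impossible, since (E.1) shows that the initial risk is strictly below that of the zero function. The displayed expression is thus positive when $Q_1$ is near $1$, and $u$ stays bounded.

It remains to find the critical points with $X,Y\ge0$. There are none with $X=0$. If $Y=0$ or $k=1$, then (E.1) forces $X=1$, which settles case 1. If $X,Y>0$, put $y_{ij}=X^iY^j$. At a critical point,
$$
0=(X\log X)\,\partial_X\mathcal R_0+(Y\log Y)\,\partial_Y\mathcal R_0=\sum c_{ij}\,y_{ij}(y_{ij}-1)\log y_{ij}.
$$
Every term is nonnegative, so $X=Y=1$.

The limit set is connected, so the trajectory converges to $(1,0)$ or to $(1,1)$. Near $(1,0)$ we have $\partial_Y\mathcal R_0/Y\to-2\sum_ic_{i2}<0$ and $w\to0$, so $Y$ increases there. The limit is therefore $(1,1)$. ∎
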